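\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ns}[1]{\|#1\|_{\mathrm{s}}}
\newcommand{\na}[1]{\|#1\|_{\mathrm{a}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Cover Time Determines When Angular Synchronization Is Uniformly Accurate under Gaussian Noise}
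\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase retrieval from local measurements leads to angular synchronization on graphs with very small spectral gaps. For every connected weighted graph and independent complex Gaussian noise, we determine how accurately all relative phases can be recovered at once. The minimax error is comparable to $\min\{1,\Gamma\}$, where $\Gamma$ is the expected range of the Gaussian free field. Equivalently, $\Gamma^2$ is comparable to the cover time divided by the total edge weight. As $\Gamma\to0$ the minimax error is $(1+o(1))\Gamma$, uniformly over all graphs. The standard semidefinite relaxation attains these bounds, so uniform recovery is possible in polynomial time whenever it is possible at all. For small $\Gamma$ we also identify the law of the error, and show that with high probability the rank two factorization has no spurious second-order critical points. As an application we obtain signal-dependent upper and lower bounds for phase retrieval from stably invertible local measurements with Gaussian noise.
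\end{abstract}

\maketitle

\section{Introduction}

Suppose that an unknown vector $x\in\C^d$ is observed through the noisy intensities
\begin{equation}\label{eq:pr}
y_k=|\langle a_k,x\rangle|^2+\sigma g_k,\qquad k=1,\dots,D,
\end{equation}
where the $g_k$ are independent standard Gaussians and each $a_k$ is supported in a window of length $\delta\ll d$. This is a model for ptychography. Iwen, Preskitt, Saab and Viswanathan \cite{IPSV} recover $x$ in two stages. They solve a linear system for the products $x_i\overline{x_j}$ of nearby entries, and then assemble the relative phases with an eigenvector computation.

Their analysis of the second stage, like later analyses on general graphs, rests on a spectral gap. Local measurements make this gap tiny, of order $\delta^3/d^2$, and the guarantees then tolerate very little noise. It is natural to ask which property of a measurement graph really limits recovery, and whether an efficient algorithm reaches that limit. We answer both questions on every graph, for Gaussian noise and for the largest error in any relative phase.

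\subsection{Angular Synchronization on a Weighted Graph}

Let $G=(V,E)$ be a finite connected graph with $n\ge2$ vertices and weights $c_e>0$. Fix a root $o\in V$ and an orientation $e=(u,v)$ of each edge, and let $\T$ be the unit circle. We wish to recover $z\in\T^V$ from
\begin{equation}\label{eq:model}
Y_e=c_e\,z_u\overline{z_v}+\sqrt{c_e}\,(g_e+\ii g_e'),\qquad e=(u,v)\in E,
\end{equation}
where all $g_e,g'_e$ are independent real standard Gaussians. Thus $z_u\overline{z_v}$ is observed at noise level $c_e^{-1/2}$. The weights are arbitrary, so individual measurements may be almost pure noise. We use the loss
\[
\Delta(\hat z,z)=\max_{u,v\in V}\big|\Arg\big(\hat z_u\overline{\hat z_v}\,\overline{z_u}z_v\big)\big|\in[0,\pi].
\]
The risk of an estimator is $\mathcal R(\hat z)=\sup_z\E\,\Delta(\hat z,z)$. Its infimum over all estimators, efficient or not, is denoted by $\mathcal R^*$.

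Regard $Y$ as a Hermitian matrix that vanishes off the edges. The maximum likelihood estimator maximizes $\zeta^*Y\zeta$ over $\zeta\in\T^V$. Its standard relaxation \cite{Singer} is
\begin{equation}\label{eq:sdp}
\text{maximize }\tr(YZ)\quad\text{subject to }Z\succeq0,\quad Z_{vv}=1\ \ (v\in V).
\end{equation}
Given a solution $\hat Z$ we put $\hat z^{\rm SDP}_v=\sgn(\hat Z_{vo})$, where $\sgn(w)=w/|w|$ and $\sgn(0)=1$. The \emph{rank $r$ factorization} of \eqref{eq:sdp} maximizes $\tr(YWW^*)$ over $W\in\C^{n\times r}$ with unit rows.

For a function $f$ on $V$ write $(\nabla f)_e=f_u-f_v$, and for real $f$ write $\osc f=\max f-\min f$. Products of vectors in $\R^E$ are entrywise. We view $\nabla$ as a matrix acting on $U=\{f\in\R^V:f_o=0\}\cong\R^{n-1}$ and set
\[
L_h=\nabla^T\diag(h)\nabla\quad(h\in\R^E),\qquad L=L_c,\qquad \|f\|_L^2=\sum_e c_e|(\nabla f)_e|^2 .
\]
The \emph{Gaussian free field} is the centered Gaussian vector $\Phi\in U$ with covariance $L^{-1}$. Define
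\[
\Gamma=\E\osc\Phi,\qquad R=\max_{u,v}\E(\Phi_u-\Phi_v)^2 .
\]
Then $R$ is the largest effective resistance between two vertices, and
\begin{equation}\label{eq:basic}
\osc f\le\sqrt R\,\|f\|_L,\qquad \tfrac2\pi R\le\Gamma^2\le 8R\log n .
\end{equation}
Unless stated otherwise, $C,C_0,c_0,c_1$ and the constants implicit in $\asymp$ and $\lesssim$ are positive and absolute. The value of $C$ may change from line to line.

\subsection{Contributions}

Our main result determines the minimax risk at every noise level.

\begin{thm}\label{thm:main}
For every connected weighted graph, the model \eqref{eq:model} satisfies
\[
\tfrac1{128}\min\{1,\Gamma\}\le\mathcal R^*\le\mathcal R(\hat z^{\rm SDP})\le C\min\{1,\Gamma\}
\]
and
\[
(1-4\sqrt\Gamma)\,\Gamma\le\mathcal R^*\le\mathcal R(\hat z^{\rm SDP})\le(1+C\sqrt\Gamma)\,\Gamma .
\]
\end{thm}

Along any sequence of weighted graphs, therefore, the risk can be made to vanish if and only if $\Gamma\to0$. In that case the relaxation is asymptotically optimal, including the constant. The bounds contain no spectral gap, no degrees and no factor of $\log n$.

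The upper bounds come from a more detailed statement. Let $\hat\theta\in U$ be the phase error of $\hat z=\hat z^{\rm SDP}$, that is, $\hat\theta_v=\Arg(\hat z_v\overline{z_v}z_o)$. Let $\sin_\eps$ be the $C^1$ function that equals $\sin$ on $[-\eps,\eps]$ and is affine on each side of this interval.

\begin{thm}\label{thm:law}
In the model \eqref{eq:model}, suppose that $C_0\Gamma\le\eps\le1/16$. With probability at least $1-4\ee^{-c_0\eps^2/R}$ the following hold.
\begin{enumerate}
\item[(a)] The only solution of \eqref{eq:sdp} is $\hat z\hat z^*$, so $\hat z$ is the maximum likelihood estimator, and $\Delta(\hat z,z)<\eps$.
\item[(b)] For every $r\ge2$, every second-order critical point $W$ of the rank $r$ factorization satisfies $WW^*=\hat z\hat z^*$.
\end{enumerate}
Moreover, the equation
\begin{equation}\label{eq:kuramoto}
\nabla^T\big(c\,\sin_\eps(\nabla\Theta)\big)=L\Phi
\end{equation}
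has a unique solution $\Theta\in U$. The laws of $\hat\theta$ and $\Theta$ are within $4\ee^{-c_0\eps^2/R}$ in total variation, and every seminorm $\mathcal N$ on $U$ satisfies
\[
\E\,\mathcal N(\Theta-\Phi)\le2\eps^2\,\E\,\mathcal N(\Phi).
\]
\end{thm}

Up to an exponentially unlikely event, the error is thus a free field with a small relative correction in every seminorm.

We now return to \eqref{eq:pr}. Partition the coordinates into $n\ge2$ blocks of size at most $b$, indexed by the vertices of a connected graph $G$. Write $x_v$ and $X_{uv}$ for the blocks of a vector and of a matrix. Let $T$ be the projection on Hermitian matrices that keeps the diagonal blocks and the blocks indexed by edges, and let $\A(X)=(a_k^*Xa_k)_k$. We assume that the linear stage is stable:
\begin{equation}\label{eq:kappa}
\|T(X)\|_F\le\kappa\|\A(X)\|_2\qquad\text{for all Hermitian }X.
\end{equation}
Then there is a linear map $\mathcal B$ into the range of $T$ with $\mathcal B\A=T$ and $\|\mathcal B\|\le\kappa$. Both mask constructions of \cite{IPSV} satisfy \eqref{eq:kappa} for some $\kappa$ when the blocks are consecutive intervals of length at most $\delta/2$ and $G$ is a cycle.

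\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Phase Retrieval by Semidefinite Synchronization of Blocks}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Measurements $y$ as in \eqref{eq:pr}, and the noise level $\sigma$
\ENSURE An estimate $\hat x$ of $x$, up to a global phase
\STATE Set $X=\mathcal By+X'$, where $X'$ is an independent centered Gaussian in the range of $T$ with covariance $\sigma^2(\kappa^2I-\mathcal B\mathcal B^*)$
\STATE Let $w_v$ be a top eigenvector of $X_{vv}$, scaled so that $\|w_v\|_2^2=\max\{\lambda_{\max}(X_{vv}),0\}$
\STATE Set $Y_e=w_u^*X_{uv}w_v$ for each edge $e=(u,v)$, and compute $\hat z^{\rm SDP}$ from \eqref{eq:sdp}
\STATE Set $\hat x_v=\hat z^{\rm SDP}_vw_v$ for all $v\in V$
\end{algorithmic}
\end{algorithm}

We measure the relative error on the worst block,
\[
\rho(\hat x,x)=\min\Big\{1,\ \min_{\phi\in\R}\max_{v\in V}\frac{\|\hat x_v-\ee^{\ii\phi}x_v\|_2}{\|x_v\|_2}\Big\}.
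\]

\begin{thm}\label{thm:pr}
Suppose that no block of $x$ is zero, and let $\Gamma_x$ be the value of $\Gamma$ for the weights $\|x_u\|_2^2\|x_v\|_2^2$.
\begin{enumerate}
\item[(a)] If \eqref{eq:kappa} holds, then the output of Algorithm~\ref{alg} satisfies
\[
\E\,\rho(\hat x,x)\le C\kappa\sigma\Big(\Gamma_x+\frac{\sqrt{b+\log n}}{\min_v\|x_v\|_2^2}\Big).
\]
\item[(b)] If $\A=\A T$, then for every estimator $\hat x$ there is a signal $x'=(z_vx_v)_{v\in V}$, with $z\in\T^V$, on which
\[
\E\,\rho(\hat x,x')\ge c_1\min\{1,\ \sigma\Gamma_x/\|\A\|\}.
\]
\end{enumerate}
\end{thm}

The second term in (a) is the cost of estimating each block separately. The geometry enters only through $\Gamma_x$, and when both hypotheses hold this term is optimal up to the condition number $\kappa\|\A\|$. Individual entries of $x$ may vanish.

For example, consider the measurements of \cite{IPSV} and a signal whose mean intensity is of order one on each block of length about $\delta/2$. Corollary~\ref{cor:lattice} gives a relative error of order $\kappa\sigma(\delta^{-1/2}+d^{1/2}\delta^{-3/2})$. The bound of \cite[Theorem 1]{IPSV}, which allows arbitrary noise, is at least of order $\kappa\sigma d^2\delta^{-3/2}$ for the same data. For $N\times N$ images our bound grows only like $\log(N/\delta)$.

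\subsection{Connection to Cover Times}\label{sec:cover}

Let $t_{\rm cov}$ be the expected number of steps that the weighted random walk on $G$ needs to visit every vertex, from the worst starting point. Ding, Lee and Peres \cite{DLP} proved that $t_{\rm cov}\asymp\Gamma^2\sum_ec_e$ on every connected weighted graph. If all edges have noise level $\sigma$, so that $c_e=\sigma^{-2}$, Theorem~\ref{thm:main} therefore reads
\[
\mathcal R^*\asymp\min\Big\{1,\ \sigma\sqrt{t_{\rm cov}/|E|}\Big\}.
\]
The following table lists some cases.
\[
\begin{array}{l|l}
\text{graph}&\text{order of }\Gamma/\sigma\\ \hline
\text{complete graph on }n\text{ vertices}&\sqrt{(\log n)/n}\\
\text{band graph of \cite{IPSV}, with }\delta\ge2,\ d\ge4\delta&\sqrt{(\log d)/\delta}+\sqrt{d/\delta^3}\\
\text{cycle }\Z_N&\gamma_1(N):=\sqrt N\\
\text{torus }\Z_N^2&\gamma_2(N):=\log N\\
\text{torus }\Z_N^m\text{ with }m\ge3\text{ fixed}&\gamma_m(N):=\sqrt{\log N}
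\end{array}
\]
All rows but the second follow from classical cover times \cite{LP}. The band graph joins points of $\Z_d$ at distance less than $\delta$. By \cite[Lemma 1]{IPSV}, its Laplacian eigenvalues are of order $\min\{\delta,\delta^3k^2/d^2\}$ for $1\le|k|\le d/2$. The resistance at distance $r\ge1$ is then of order $1/\delta+r/\delta^3$. The second row follows by Sudakov--Fernique comparison with the sum of white noise and a Brownian bridge.

\subsection{Related Work}

The eigenvector and semidefinite methods were introduced by Singer \cite{Singer}. Bandeira, Boumal and Singer \cite{BBS} proved that \eqref{eq:sdp} is tight on the complete graph under Gaussian noise, and named incomplete weighted graphs as a case they did not cover. Zhong and Boumal \cite{ZB} reached $\sigma\lesssim\sqrt{n/\log n}$, which is the complete graph case of Theorem~\ref{thm:law}(a). Gao and Zhang \cite{GZ1,GZ2} found the exact minimax mean squared error on Erd\H os--R\'enyi graphs and showed that \eqref{eq:sdp} attains it.

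On general graphs, the error bounds of \cite{IPSV} were improved in \cite{Preskitt,PS,FKM}. The tightness conditions of \cite{Preskitt,FKM,MB} require the norm of the noise to be at most of order $\lambda_2/\sqrt n$, where $\lambda_2$ is the spectral gap. They allow adversarial noise, but on $\Z_N^2$ they need $\sigma\lesssim N^{-3}$, while Theorem~\ref{thm:law} allows $\sigma\asymp1/\log N$. For adversarial noise a polynomial loss in $d$ cannot be avoided in local phase retrieval \cite{IMP,CDDL}.

The inverse Laplacian appears in the Cram\'er--Rao bounds of \cite{BSAB}, and effective resistance governs the linear analogue of our problem \cite{CXY}. Abbe et al.\ \cite{AMMSS} showed that individual relative phases on $\Z^3$ can be estimated at a small constant noise level. This is a weaker goal than uniform recovery, and it can be achievable when $\Gamma$ is large.

Several ideas in our proofs have earlier sources. Identity \eqref{eq:divcurl} is a discrete form of the cancellation behind the div--curl lemma \cite{CLMS}. The random tangent direction in Lemma~\ref{lem:cert} comes from work on synchronization over spheres \cite{MTG,MB}. Dimension-free bounds for Gaussian sums of rank one matrices appear in \cite{vH}. The change of variables in Section~\ref{sec:pert} is in the spirit of Weyl's tube formula and of P\'azman's density for least squares estimators in flat models \cite{Pazman}.

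\subsection{Organization}

Section~\ref{sec:cert} gives a deterministic certificate in which noise is measured against the whole Laplacian rather than its smallest eigenvalue. Section~\ref{sec:spec} shows that Gaussian noise has size $O(\Gamma)$ in this sense. Section~\ref{sec:pert} transfers that bound to the residual at the estimator, which is not Gaussian. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:rec} treats phase retrieval. The appendix shows that the top eigenvector of $Y$ localizes at far smaller noise levels.

\section{A Certificate of Optimality}\label{sec:cert}

Call $j\in\R^E$ a \emph{circulation} if $\nabla^Tj=0$, that is, if $\sum_ej_e(\nabla f)_e=0$ for every $f\in\R^V$. The map $\Pi h=h-c\,\nabla L^{-1}\nabla^Th$ projects onto the circulations, and $P=c^{-1/2}\Pi c^{1/2}$ is an orthogonal projection of $\R^E$. For $p,q\in\R^V$ define the antisymmetric form
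\[
K_j(p,q)=\sum_{e=(u,v)}j_e\,(p_uq_v-p_vq_u).
\]
Put $[q]_e=(q_u+q_v)/2$. On each edge, $p_uq_v-p_vq_u=2[q]_e(\nabla p)_e-(\nabla(pq))_e$. Hence every circulation satisfies
\begin{equation}\label{eq:divcurl}
K_j(p,q)=2\sum_ej_e\,[q]_e\,(\nabla p)_e .
\end{equation}
In particular, $K_j(p,q)$ is then unchanged when constants are added to $p$ or $q$. We use two seminorms on $\R^E$, with suprema over $p,q\in U$:
\[
\ns h=\sup_{\|p\|_L\le1}\Big|\sum_eh_e(\nabla p)_e^2\Big|,\qquad
\na h=\sup_{\|p\|_L,\|q\|_L\le1}|K_{\Pi h}(p,q)| .
\]
Note that $\ns h\le\max_e|h_e|/c_e$.

\begin{lem}\label{lem:cert}
Let $\zeta\in\T^V$, and write $\overline{\zeta_u}Y_e\zeta_v=a_e+\ii j_e$ with $a,j\in\R^E$. Suppose that $j$ is a circulation and that $\eta:=\ns{a-c}+\na j<1/5$. Then $\zeta\zeta^*$ is the only solution of \eqref{eq:sdp}. For $r\ge2$, every second-order critical point $W$ of the rank $r$ factorization satisfies $WW^*=\zeta\zeta^*$.
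\end{lem}

\begin{proof}
After conjugating by $\diag(\zeta)$ we may assume that $\zeta=\mathbf 1$. Let $S=\diag(\lambda)-Y$, where $\lambda_v=\sum_{e\ni v}a_e$. On the feasible set $\tr(YZ)=\sum_v\lambda_v-\tr(SZ)$, so both problems minimize $\tr(SZ)$. For $f=p+\ii q\in\C^V$,
\[
f^*Sf=\sum_ea_e|(\nabla f)_e|^2+2K_j(p,q).
\]
The right side is unchanged by adding a constant to $f$, so we may take $p,q\in U$. Since $2\|p\|_L\|q\|_L\le\|f\|_L^2$, we obtain
\begin{equation}\label{eq:sandwich}
(1-\eta)\mathbf L\preceq S\preceq(1+\eta)\mathbf L,
\end{equation}
where $\mathbf L$ is the $n\times n$ Laplacian, $f^*\mathbf Lf=\|f\|_L^2$. Thus $S\succeq0$ and its kernel is spanned by $\mathbf 1$. This proves the first claim.

Now let $W$ be second-order critical, with rows $w_v$, and put $Z=WW^*$. For every $\dot W$ whose rows satisfy $\re(\dot w_vw_v^*)=0$, the second-order condition is
\begin{equation}\label{eq:second}
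\tr(S\dot W\dot W^*)\ge\sum_v\|\dot w_v\|_2^2\,\re(SZ)_{vv}.
\end{equation}
Take $\dot w_v=g-\re(gw_v^*)w_v$, where $g$ is a standard Gaussian row vector in $\C^r\cong\R^{2r}$. Then
\[
\E\,\dot w_u\dot w_v^*=2r-2+Z_{uv}\re Z_{uv}.
\]
The matrix $Z'$ with entries $Z_{uv}\re Z_{uv}$ is positive semidefinite by the Schur product theorem. Averaging \eqref{eq:second} and using $S\mathbf 1=0$ gives $\tr(SZ')\ge(2r-1)\tr(SZ)$. On the other hand,
\[
\tr(\mathbf LZ')=2\sum_ec_e\big(1-(\re Z_{uv})^2\big)\le4\sum_ec_e(1-\re Z_{uv})=2\tr(\mathbf LZ).
\]
By \eqref{eq:sandwich}, $3(1-\eta)\tr(\mathbf LZ)\le2(1+\eta)\tr(\mathbf LZ)$. Since $\eta<1/5$, this forces $\tr(\mathbf LZ)=0$, and so $Z=\mathbf 1\mathbf 1^*$.
\end{proof}

By \eqref{eq:sandwich} and \eqref{eq:basic}, a feasible $Z$ whose value is within $t$ of the optimum satisfies $|Z_{vo}-\zeta_v\overline{\zeta_o}|^2\le2Rt$. The approximate solutions that interior point methods produce in polynomial time are therefore sufficient.

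\section{The Spectrum of the Noise}\label{sec:spec}

Each of our two seminorms is the spectral norm of an operator on the Euclidean space $H=(U,\|\cdot\|_L)$. The usual matrix concentration bounds would introduce a factor $\sqrt{\log n}$. The following estimate avoids it.

\begin{thm}\label{thm:noise}
Let $\xi\in\R^E$ have independent entries $\xi_e\sim N(0,c_e)$. Then
\[
\E\ns\xi+\E\na\xi\le C\Gamma .
\]
Also, every $h\in\R^E$ satisfies $\ns{\sqrt c\,h}\le\sqrt R\,\|h\|_2$ and $\na{\sqrt c\,h}\le2\sqrt R\,\|h\|_2$.
\end{thm}

In this section inner products, adjoints and unmarked norms refer to $H$. Let $k_v\in H$ represent evaluation at $v$, so that $\langle k_v,f\rangle=f_v$. The field $\Phi$ is a standard Gaussian vector in $H$, and hence $\|k_u-k_v\|^2=\E(\Phi_u-\Phi_v)^2$. The proof uses two lemmas. The first constructs an operator that takes the place of $\log n$, and the second uses it.

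\begin{lem}\label{lem:entropy}
There is a symmetric operator $\Lambda\succeq I$ on $H$ with $\tr\ee^{-\Lambda}\le1$ and $\max_v\langle k_v,\Lambda k_v\rangle\le C\Gamma^2$.
\end{lem}

\begin{lem}\label{lem:matrix}
Let $\Lambda\succeq I$ satisfy $\tr\ee^{-\Lambda}\le1$. Let $M=\sum_ig_iA_i$, where the $A_i$ are Hermitian and the $g_i$ are independent standard Gaussians. If $\E\,M\Lambda M\preceq s^2I$, then $\E\|M\|\le Cs$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Talagrand's majorizing measure theorem \cite{Tal} provides sets $V_l\subset V$, with $|V_0|=1$ and $|V_l|\le2^{2^l}$, such that
\[
\max_v\sum_{l\ge0}2^{l/2}d_l(v)\le C\,\E\max_v\Phi_v\le C\Gamma,\qquad d_l(v)=\min_{u\in V_l}\|k_v-k_u\|.
\]
We may take $V_l=V$ for large $l$. Let $H_l$ be the span of the $k_u$ with $u\in V_0\cup\dots\cup V_l$, and let $H_{-1}=\{0\}$. Let $Q_l$ be the orthogonal projection onto $H_l\cap H_{l-1}^\perp$, and set $\Lambda=\sum_l2^{l+1}Q_l$. Since $\dim H_l\le2\cdot2^{2^l}$,
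\[
\tr\ee^{-\Lambda}\le2\sum_{l\ge0}(2\ee^{-2})^{2^l}<1 .
\]
Finally, $\|Q_0k_v\|^2\le R$ and $\|Q_{l+1}k_v\|\le d_l(v)$. Therefore
\[
\langle k_v,\Lambda k_v\rangle\le2R+4\sum_{l\ge0}2^ld_l(v)^2\le C\Gamma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
We use Tropp's consequence of Lieb's concavity theorem \cite[Sections 3 and 4]{Tropp}: for fixed Hermitian matrices $B_0,B_1,\dots$,
\[
\E\tr\exp\Big(B_0+\sum_{i\ge1}g_iB_i\Big)\le\tr\exp\Big(B_0+\frac12\sum_{i\ge1}B_i^2\Big).
\]
Let $t\ge\sqrt2\,s$ and $\mu=t/s^2$. If $\lambda_{\max}(M)\ge t$, then $\mu\Lambda^{1/2}(M-tI)\Lambda^{1/2}$ has a nonnegative eigenvalue, so its exponential has trace at least one. Take $B_0=-\mu t\Lambda$ and $B_i=\mu\Lambda^{1/2}A_i\Lambda^{1/2}$. Then $\sum_iB_i^2\preceq\mu^2s^2\Lambda$, and the trace exponential is monotone. Hence
\[
\PP(\lambda_{\max}(M)\ge t)\le\tr\exp\Big(-\frac{t^2}{2s^2}\Lambda\Big)\le\ee^{1-t^2/(2s^2)}\tr\ee^{-\Lambda}\le\ee^{1-t^2/(2s^2)} .
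\]
The same bound holds for $-M$. Integrating in $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Take $\Lambda$ from Lemma~\ref{lem:entropy}, and put $\gamma^2=\max_v\langle k_v,\Lambda k_v\rangle$. The vectors $b_e=k_u-k_v$ satisfy $\sum_ec_eb_eb_e^*=I$. We have $\ns\xi=\|M\|$ for $M=\sum_e\xi_eb_eb_e^*$, and
\[
\E\,M\Lambda M=\sum_ec_e\langle b_e,\Lambda b_e\rangle\,b_eb_e^*\preceq4\gamma^2I .
\]

Next, $\na\xi=\|B\|$, where the antisymmetric operator $B$ is defined by $\langle q,Bp\rangle=K_{\Pi\xi}(p,q)$. Write $\xi=\sqrt c\,g$. By \eqref{eq:divcurl},
\[
Bp=\sum_{e=(u,v)}(Pg)_e\sqrt{c_e}\,(\nabla p)_e\,(k_u+k_v).
\]
The covariance of $Pg$ is at most the identity, so
\[
\E\|\Lambda^{1/2}Bp\|^2\le\sum_ec_e(\nabla p)_e^2\,\|\Lambda^{1/2}(k_u+k_v)\|^2\le4\gamma^2\|p\|^2 .
\]
Thus the Hermitian operator $M=\ii B$ on the complexification of $H$ also satisfies $\E\,M\Lambda M=\E\,B^*\Lambda B\preceq4\gamma^2I$. Lemma~\ref{lem:matrix} now bounds both expectations by $C\gamma\le C\Gamma$.

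For the last two inequalities, \eqref{eq:basic} shows that $|(\nabla p)_e|$ and $|[q]_e|$ are at most $\sqrt R$ on the unit ball of $H$. Apply the Cauchy--Schwarz inequality to the definition of $\ns\cdot$ and to \eqref{eq:divcurl}.
\end{proof}

\section{Perturbation Theory for the Maximum Likelihood Estimator}\label{sec:pert}

Lemma~\ref{lem:cert} must be applied at the estimator, which depends on the noise. We avoid this dependence by working in the opposite direction. We first draw Gaussian vectors, then construct from them a data matrix together with its certified estimator, and finally show that the matrices so constructed carry almost all of the probability.

For later use we allow smaller noise variances:
\begin{equation}\label{eq:model2}
Y_e=c_e\,z_u\overline{z_v}+s_e(g_e+\ii g'_e),\qquad 0<s_e^2\le c_e .
\end{equation}
The quantities $\Phi$, $\Gamma$ and $R$ still refer to the weights $c$. Let $\alpha,\beta\in\R^E$ have independent $N(0,s_e^2)$ entries. For $0<\eps\le1/16$, define $\theta=\theta(\beta)\in U$ and $j=j(\beta)\in\R^E$ by
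\begin{equation}\label{eq:theta}
\nabla^T\big(c\,\sin_\eps(\nabla\theta)\big)=\nabla^T\beta,\qquad j=\beta-c\,\sin_\eps(\nabla\theta).
\end{equation}
Since $\cos\eps\le\sin_\eps'\le1$, the first equation describes the minimizer of a strongly convex $C^2$ function. Its solution is therefore unique, odd in $\beta$ and continuously differentiable, with
\begin{equation}\label{eq:dtheta}
d\theta=L_{a^0}^{-1}\nabla^Td\beta,\qquad a^0=c\,\sin_\eps'(\nabla\theta).
\end{equation}
By construction $j$ is a circulation.

\begin{thm}\label{thm:general}
In the model \eqref{eq:model2}, suppose that $C_0\Gamma\le\eps\le1/16$. Then conclusions (a) and (b) of Theorem~\ref{thm:law} hold with probability at least $1-4\ee^{-c_0\eps^2/R}$. The laws of $\hat\theta$ and $\theta(\beta)$ are within $4\ee^{-c_0\eps^2/R}$ in total variation.
\end{thm}

We take $c_0=1/288$ and $C_0$ sufficiently large. The next two lemmas are stated under the hypotheses of the theorem, and concern the open sets
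\[
\mathcal O_1=\{\alpha:\ns\alpha<\eps\},\qquad\mathcal O_2=\{\beta:\osc\theta(\beta)<\eps,\ \na{j(\beta)}<\eps\}.
\]

\begin{lem}\label{lem:theta}
We have $\E\osc\theta\le2\Gamma$ and $\PP(\beta\in\mathcal O_2)\ge1-2\ee^{-c_0\eps^2/R}$. Every seminorm $\mathcal N$ on $U$ satisfies
\[
\E\,\mathcal N(\theta-L^{-1}\nabla^T\beta)\le2\eps^2\,\E\,\mathcal N(\Phi).
\]
\end{lem}

\begin{lem}\label{lem:det}
For every fixed $a^0\in\R^E$ with $\ns{a^0-c}\le\eps$,
\[
\E\Big[\mathbf 1_{\mathcal O_1}(\alpha)\,\frac{\det L_{a^0+\alpha}}{\det L_{a^0}}\Big]\ge1-2\ee^{-c_0\eps^2/R}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
Let $F$ be an odd, $C^1$, $\ell$-Lipschitz map between Euclidean spaces, and let $\mathcal N$ be a seminorm on its target. Pisier's inequality \cite[Theorem 2.2]{Pisier} states that
\[
\E\,\mathcal N(F(g)-\E F(g))\le\tfrac\pi2\,\E\,\mathcal N(DF(g)g')
\]
for independent standard Gaussians $g,g'$. Here $\E F(g)=0$. Given $g$, the vector $DF(g)g'$ is Gaussian with covariance at most $\ell^2I$. Increasing the covariance of a centered Gaussian increases the mean of any seminorm, so
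\begin{equation}\label{eq:contract}
\E\,\mathcal N(F(g))\le\tfrac\pi2\,\ell\;\E\,\mathcal N(g''),
\end{equation}
where $g''$ is a standard Gaussian in the target.

Write $\beta=\sqrt c\,h$, so that $h$ is a linear contraction of a standard Gaussian vector. The matrix $J=c^{1/2}\nabla L^{-1/2}$ is an isometry, and $A=L^{1/2}L_{a^0}^{-1}L^{1/2}$ satisfies $I\preceq A\preceq(1+\eps^2)I$. By \eqref{eq:dtheta},
\begin{align*}
L^{1/2}\,d\theta&=AJ^Tdh,\\
L^{1/2}\,d(\theta-L^{-1}\nabla^T\beta)&=(A-I)J^Tdh,\\
c^{-1/2}\,dj&=dh-\sin_\eps'(\nabla\theta)\,JAJ^Tdh .
\end{align*}
Hence $\theta$ and $\theta-L^{-1}\nabla^T\beta$ are Lipschitz maps into $H$ with constants $1+\eps^2$ and $\eps^2$, while $c^{-1/2}j$ is a $3$-Lipschitz map into $\R^E$. All three maps are odd. Now \eqref{eq:contract} gives the two stated expectation bounds. Together with Theorem~\ref{thm:noise} it also gives $\E\na j\le C\Gamma$.

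For large $C_0$, the means of $\osc\theta$ and $\na j$ are thus at most $\eps/2$. By \eqref{eq:basic} and Theorem~\ref{thm:noise}, both are $6\sqrt R$-Lipschitz functions of a standard Gaussian. By Gaussian concentration, each reaches $\eps$ with probability at most $\ee^{-\eps^2/(288R)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Put $\mathcal D(\alpha)=\det L_{a^0+\alpha}/\det L_{a^0}$. Changing one coordinate of $\alpha$ changes the matrix by rank one, so $\mathcal D$ is affine in each coordinate. If $\ns\alpha\le\eps$, then $L_{a^0+\alpha}\succeq L/2$. In that case $\mathcal D(\alpha)>0$ and
\[
0\le\partial_e\log\mathcal D(\alpha)=\big(\nabla L_{a^0+\alpha}^{-1}\nabla^T\big)_{ee}\le2R .
\]

Let $\alpha(t)$ be a Brownian motion with independent coordinates of variance $s_e^2t$, and let $\tau$ be the first time at which $\ns{\alpha(t)}=\eps$. All pure second derivatives of $\mathcal D$ vanish. By It\^o's formula, $\mathcal D(\alpha(t\wedge\tau))$ is a bounded positive martingale with mean one. Let $\mathbb Q$ be the probability measure with density $\mathcal D(\alpha(1\wedge\tau))$. The expectation in the lemma is at least
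\[
\E\big[\mathbf 1_{\{\tau>1\}}\mathcal D(\alpha(1))\big]=\mathbb Q(\tau>1).
\]

By Girsanov's theorem, for $t\le1$ we can write
\[
\alpha_e(t)=\tilde\alpha_e(t)+\int_0^{t\wedge\tau}s_e^2\,\partial_e\log\mathcal D(\alpha(t'))\,dt',
\]
where $\tilde\alpha$ has under $\mathbb Q$ the original law of $\alpha$. The integral lies in $[0,2Rc_e]$, so $\ns{\alpha(t)-\tilde\alpha(t)}\le2R$. For large $C_0$, both $2R$ and $\E\ns{\alpha(1)}$ are at most $\eps/4$, by \eqref{eq:basic} and Theorem~\ref{thm:noise}. L\'evy's maximal inequality and Gaussian concentration give
\[
\mathbb Q(\tau\le1)\le\PP\Big(\sup_{t\le1}\ns{\alpha(t)}\ge\tfrac34\eps\Big)\le2\,\PP\big(\ns{\alpha(1)}\ge\tfrac34\eps\big)\le2\ee^{-\eps^2/(8R)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The noise is rotation invariant, so we may assume that $z=\mathbf 1$. Define $\Psi:\mathcal O_1\times\mathcal O_2\to\C^E$ by
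\[
\Psi(\alpha,\beta)=c+\ee^{\ii\nabla\theta(\beta)}(\alpha+\ii\beta),
\]
and let $\Omega$ be its image. On $\mathcal O_2$ we have $\sin_\eps(\nabla\theta)=\sin(\nabla\theta)$ and $a^0=c\cos(\nabla\theta)$. In particular $\ns{a^0-c}\le\eps$.

Suppose that $Y=\Psi(\alpha,\beta)$, and put $\zeta=\ee^{\ii\theta}$. Then
\[
\overline{\zeta_u}Y_e\zeta_v=c_e\ee^{-\ii(\nabla\theta)_e}+\alpha_e+\ii\beta_e=(a^0_e+\alpha_e)+\ii j_e .
\]
Lemma~\ref{lem:cert} applies with $\eta\le3\eps<1/5$. Thus (a) and (b) hold for every $Y\in\Omega$, and $\hat\theta=\theta(\beta)$. It follows that $Y$ determines $\theta$, and then $\alpha$ and $\beta$. Hence $\Psi$ is injective.

Differentiating $\Psi$ gives
\[
\ee^{-\ii\nabla\theta}\,d\Psi=(d\alpha-\beta\,\nabla d\theta)+\ii\,(d\beta+\alpha\,\nabla d\theta).
\]
Multiplication by $\ee^{-\ii\nabla\theta}$ preserves volume, and $d\theta$ depends only on $d\beta$. The Jacobian is therefore block triangular. By \eqref{eq:dtheta}, its determinant is
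\[
\det\big(I+\diag(\alpha)\nabla L_{a^0}^{-1}\nabla^T\big)=\det\big(I+L_{a^0}^{-1}L_\alpha\big)=\frac{\det L_{a^0+\alpha}}{\det L_{a^0}}>0 .
\]

Finally, $|\Psi_e-c_e|^2=\alpha_e^2+\beta_e^2$. So the density of $Y$ at $\Psi(\alpha,\beta)$ equals the density of the pair $(\alpha,\beta)$. For every Borel set $F\subset U$, the change of variables formula gives
\[
\PP(Y\in\Omega,\ \hat\theta\in F)=\E\Big[\mathbf 1_F(\theta(\beta))\,\mathbf 1_{\mathcal O_2}(\beta)\,\mathbf 1_{\mathcal O_1}(\alpha)\,\frac{\det L_{a^0+\alpha}}{\det L_{a^0}}\Big].
\]
Since $a^0$ depends only on $\beta$, we can condition on $\beta$ and apply Lemma~\ref{lem:det}. The right side is at least
\[
\nu(F):=\big(1-2\ee^{-c_0\eps^2/R}\big)\,\PP\big(\beta\in\mathcal O_2,\ \theta(\beta)\in F\big).
\]
For large $C_0$ the prefactor is positive, and Lemma~\ref{lem:theta} gives $\nu(U)\ge1-4\ee^{-c_0\eps^2/R}$. This bounds $\PP(Y\in\Omega)$ from below. The laws of $\hat\theta$ and $\theta(\beta)$ both dominate $\nu$, which proves the bound in total variation.
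\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
When $s_e^2=c_e$, the vector $L^{-1}\nabla^T\beta$ has covariance $L^{-1}$. Taking it as $\Phi$ turns \eqref{eq:theta} into \eqref{eq:kuramoto}. The result follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:theta}.
\end{proof}

\begin{cor}\label{cor:upper}
In the model \eqref{eq:model2} we have $\E\,\Delta(\hat z^{\rm SDP},z)\le C\Gamma$. In the model \eqref{eq:model} we have $\E\,\Delta(\hat z^{\rm SDP},z)\le(1+C\sqrt\Gamma)\Gamma$.
\end{cor}

\begin{proof}
Since $\Delta\le\pi$, we may assume that $\Gamma$ is small enough for $\eps=\Gamma^{1/4}$ to satisfy $C_0\Gamma\le\eps\le1/16$. The loss is a function of $\hat\theta$ bounded by $\min\{\pi,\osc\hat\theta\}$. Hence, by Theorem~\ref{thm:general} and \eqref{eq:basic},
\[
\E\,\Delta\le\E\osc\theta(\beta)+4\pi\ee^{-c_0\eps^2/R}\le\E\osc\theta(\beta)+C\Gamma^{3/2}.
\]
By Lemma~\ref{lem:theta}, $\E\osc\theta(\beta)$ is at most $2\Gamma$ in general, and at most $(1+2\sqrt\Gamma)\Gamma$ when $s_e^2=c_e$.
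\end{proof}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}

The Cram\'er--Rao inequality compares covariances, and this does not control the maximum of an error that need not be Gaussian. We combine the integration by parts behind that inequality with the Ornstein--Uhlenbeck semigroup.

\begin{thm}\label{thm:lower}
In the model \eqref{eq:model}, let $z_o=1$ and let the other phases be independent and uniform. Then every estimator, possibly randomized, satisfies
\[
\E\,\Delta(\hat z,z)\ge\frac{s(1-s)}{s+\Gamma+R}\,\Gamma\qquad\text{for all }0<s<1 .
\]
\end{thm}

\begin{proof}
By conditioning we may assume that the estimator is deterministic, and we may normalize $\hat z_o=1$. Write $z=\ee^{\ii\phi}$ and $\hat z=\ee^{\ii\hat\phi}$. Let $\omega=\hat\phi-\phi\in(\R/2\pi\Z)^{n-1}$. The loss $\Delta$ is a function of $\omega$, and we put $\mathcal E=\E\,\Delta$.

Up to terms that do not depend on $\phi$, the log-likelihood is $\sum_e\re(Y_e\ee^{-\ii(\nabla\phi)_e})$. Its gradient is $\nabla^T\xi$, where $\xi=\im(Y\ee^{-\ii\nabla\phi})$ has independent $N(0,c_e)$ entries. Thus $\Phi=L^{-1}\nabla^T\xi$ is a free field. For any Lipschitz vector field $A$ on the torus, integration by parts in $\phi$ gives
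\begin{equation}\label{eq:stein}
\E\sum_{u,v\ne o}(L^{-1})_{uv}\,\partial_uA_v(\omega)=\E\,[A(\omega)\cdot\Phi].
\end{equation}

Where $\Delta\le2$, represent $\omega$ by the vector in $U$ with entries in $[-2,2]$. Differences of its entries are at most $4<2\pi-2$, so $\Delta=\osc\omega$ there. Let $\chi=\min\{1,(2-\Delta)_+\}$. For $f\in U$ and $t\ge0$ put
\[
F_t(f)=\E\osc\big(\ee^{-t}f+\sqrt{1-\ee^{-2t}}\,\Phi'\big),\qquad h(t)=\E\,[\chi F_t(\omega)],
\]
where $\Phi'$ is an independent free field. The function $F_t$ is nonnegative, even and convex, and $\E F_t(\Phi)=\Gamma$. For $t>0$ it is smooth and satisfies
\[
\partial_tF_t=\tr(L^{-1}D^2F_t)-f\cdot DF_t .
\]

By \eqref{eq:basic}, $F_t$ and $\chi$ are $\sqrt R$-Lipschitz for $\|\cdot\|_L$. Hence $|D\chi\cdot L^{-1}DF_t|\le R\,\mathbf 1_{\{\Delta>1\}}$ almost everywhere. Also $\PP(\Delta>1)\le\mathcal E$. Applying \eqref{eq:stein} to $A=\chi\,DF_t$, and then using convexity, we find
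\begin{align*}
h'(t)&\le\E\big[\chi\,DF_t(\omega)\cdot(\Phi-\omega)\big]+R\mathcal E\\
&\le\E\big[\chi\,(F_t(\Phi)-F_t(\omega))\big]+R\mathcal E\ \le\ \Gamma-h(t)+R\mathcal E .
\end{align*}
Choose $t$ with $\ee^{-t}=s$. Since $h$ is continuous and $h(0)\le\mathcal E$, integration gives
\[
h(t)\le s\mathcal E+(1-s)(\Gamma+R\mathcal E).
\]
On the other hand, $F_t\ge F_t(0)\ge(1-s^2)\Gamma$ and $\E\chi\ge1-\mathcal E$. Therefore $h(t)\ge(1-s^2-\mathcal E)\Gamma$. The two bounds together give $s(1-s)\Gamma\le(s+\Gamma+R)\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Corollary~\ref{cor:upper} and $\Delta\le\pi$. If $\Gamma<1$, take $s=\sqrt\Gamma$ in Theorem~\ref{thm:lower} and use $R\le\frac\pi2\Gamma^2$. This gives
\[
\mathcal R^*\ge\frac{1-\sqrt\Gamma}{1+3\sqrt\Gamma}\,\Gamma\ge(1-4\sqrt\Gamma)\Gamma .
\]
The final bound is trivial for $\Gamma\ge1$. In particular $\mathcal R^*\ge\Gamma/2$ when $\Gamma\le1/64$.

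If $\Gamma>1/64$, multiply all weights by $k=(64\Gamma)^2$, which reduces $\Gamma$ to $1/64$. The original data can be simulated from the new data by dividing by $k$ and adding independent noise. Hence $\mathcal R^*\ge1/128$.
\end{proof}

This argument bounds the average loss over uniform phases. So for each estimator, the lower bounds hold at some particular $z$.

\section{Recovery Guarantees for Phase Retrieval}\label{sec:rec}

Let $\Xi$ be a standard Gaussian in the range of $T$, viewed as a real Euclidean space with the Frobenius inner product. Its blocks on and above the diagonal are independent. Its off-diagonal entries in the retained blocks are distributed as $(g+\ii g')/\sqrt2$.

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
(a) Put $\tau=\kappa\sigma$. Line 1 of Algorithm~\ref{alg} produces $X=T(xx^*)+\tau\Xi$. Let
\[
\eta=\max_v\frac{\tau\|\Xi_{vv}\|}{\|x_v\|_2^2}.
\]
Each $\|\Xi_{vv}\|$ has mean at most $C\sqrt b$ and is a $1$-Lipschitz function of $\Xi$. Hence
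\[
\E\eta\le\frac{C\tau\sqrt{b+\log n}}{\min_v\|x_v\|_2^2}.
\]
If $\eta>1/20$, then $\rho\le20\eta$. We therefore condition on the diagonal blocks and assume that $\eta\le1/20$.

By Weyl's inequality, $\big|\|w_v\|_2^2-\|x_v\|_2^2\big|\le\eta\|x_v\|_2^2$, and all other eigenvalues of $X_{vv}$ have modulus at most $\eta\|x_v\|_2^2$. Thus $\|w_vw_v^*-x_vx_v^*\|\le2\eta\|x_v\|_2^2$. Put $t_v=w_v^*x_v$ and $z_v=\sgn(t_v)$. Applying the last matrix to $x_v$ gives
\[
\Big\|\frac{t_v}{\|x_v\|_2^2}\,w_v-x_v\Big\|_2\le2\eta\|x_v\|_2,\qquad
\Big|\frac{|t_v|^2}{\|x_v\|_2^4}-1\Big|\le2\eta .
\]
It follows that $\|z_vw_v-x_v\|_2\le5\eta\|x_v\|_2$, and so
\begin{equation}\label{eq:split}
\rho(\hat x,x)\le5\eta+2\Delta(\hat z^{\rm SDP},z).
\end{equation}

The off-diagonal blocks of $\Xi$ are independent of the $w_v$. Hence line 3 produces
\[
\tau^{-2}Y_e=\frac{|t_u||t_v|}{\tau^2}\,z_u\overline{z_v}+\frac{\|w_u\|_2\|w_v\|_2}{\sqrt2\,\tau}\,(g_e+\ii g_e'),
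\]
with independent noise on different edges. This is the model \eqref{eq:model2}, since
\[
s_e^2\le0.6\,\frac{\|x_u\|_2^2\|x_v\|_2^2}{\tau^2}\le0.9\,\frac{\|x_u\|_2^2\|x_v\|_2^2}{\tau^2}\le c_e .
\]
Increasing the weights decreases the covariance of the free field, so $\Gamma\le2\tau\Gamma_x$. Rescaling $Y$ does not affect \eqref{eq:sdp}. Corollary~\ref{cor:upper} and \eqref{eq:split} now prove (a).

(b) Put $\tau=\sigma/\|\A\|$, and consider the signals $x'=(z_vx_v)_v$ with $x$ known. Their measurements can be simulated from $X=T(x'x'^*)+\tau\Xi$. Indeed, one applies $\A$ and adds independent Gaussian noise of covariance $\sigma^2I-\tau^2\A\A^*\succeq0$.

The only components of $X$ whose law depends on $z$ are the numbers $x_u^*X_{uv}x_v$ for $(u,v)\in E$, and the remaining components are independent of them. After multiplication by $2/\tau^2$, these numbers follow the model \eqref{eq:model} with $c_e=2\|x_u\|_2^2\|x_v\|_2^2/\tau^2$. For these weights $\Gamma=\tau\Gamma_x/\sqrt2$.

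Any estimator $\hat x$ therefore yields a randomized estimator $\hat z_v=\sgn(x_v^*\hat x_v)$ in that model. If $\rho=\rho(\hat x,x')<1$, then after a common rotation each $\hat z_v$ is within angle $\arcsin\rho$ of $z_v$. So $\Delta(\hat z,z)\le\pi\rho$ in all cases, and the lower bound of Section~\ref{sec:lower} proves (b).
\end{proof}

We next specialize to windows on a regular grid. For arrays indexed by $\Z_N^m$, let $T_\delta$ keep those matrix entries whose two indices lie in a common cyclic cube of side $\delta$. The case $m=1$ is the setting of \cite{IPSV}.

\begin{cor}\label{cor:lattice}
Let $\delta\ge2$ and $N\ge4\delta$. Suppose that $\A=\A T_\delta$ and that $\|T_\delta(X)\|_F\le\kappa\|\A(X)\|_2$ for all Hermitian $X$. Cut each axis into intervals of length between $\delta/8$ and $\delta/2$, and use their products as blocks. Suppose that the mean of $|x_i|^2$ on each block lies in $[1,K]$. Then Algorithm~\ref{alg}, run on the nearest neighbor graph of the blocks, satisfies
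\[
\E\,\rho(\hat x,x)\lesssim\kappa\sigma\big(\delta^{-m/2}+\delta^{-m}\gamma_m(N/\delta)\big).
\]
Every estimator has $\E\,\rho\gtrsim\min\{1,\ \sigma\delta^{-m}\gamma_m(N/\delta)/\|\A\|\}$ on some signal obtained by rotating the blocks of $x$. The implicit constants depend only on $m$ and $K$.
\end{cor}

\begin{proof}
Two neighboring blocks lie in a common cube of side $\delta$, so \eqref{eq:kappa} holds. The block graph is a torus with sides of order $N/\delta$. Both $b$ and all $\|x_v\|_2^2$ are of order $\delta^m$. By Section~\ref{sec:cover}, $\Gamma_x\asymp\delta^{-m}\gamma_m(N/\delta)$. Since $\sqrt{\log n}\lesssim\gamma_m(N/\delta)$, Theorem~\ref{thm:pr}(a) gives the upper bound.

For the lower bound, join any two blocks that meet a common cube of side $\delta$. Then $\A=\A T$. Each new edge can be replaced by a nearest neighbor path of bounded length, and each old edge lies on boundedly many such paths. The two Laplacians are therefore comparable, and so are the two values of $\Gamma_x$. Apply Theorem~\ref{thm:pr}(b).
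\end{proof}

\section{Concluding Remarks}

Under Gaussian noise, one number decides whether all relative phases on a graph can be recovered at once, and the semidefinite relaxation succeeds whenever any method does. This number can be estimated before an experiment by sampling the free field, so it could be used to compare scan patterns.

Three questions are not settled here. First, our change of variables uses the Gaussian form of the noise, and photon counts would need another argument. Second, when $\Gamma$ is large it may still be possible to recover most phases, and Theorem~\ref{thm:main} does not describe that regime. Third, the two bounds on the term $\Gamma_x$ in Theorem~\ref{thm:pr} differ by the condition number of the linear stage.

\section*{Appendix}

Here we show that the top eigenvector of $Y$ cannot replace $\hat z^{\rm SDP}$ in these results. On $\Z_N^2$ it is asymptotically orthogonal to $z$ once $\sigma N\to\infty$, although the relaxation is uniformly accurate as long as $\sigma\log N\to0$. The statement concerns the eigenvector itself. It makes no claim about variants that normalize the entries of the matrix or of the eigenvector, as is done in \cite{IPSV}. The proof uses the IMS localization formula for Schr\"odinger operators. A related transition for band random graphs is studied in \cite{band}.

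\begin{prop}
Consider the model \eqref{eq:model} on the torus $\Z_N^m$, with $m\le3$, $c_e=\sigma^{-2}$ and $\sigma\le1$. Let $\psi$ be a unit top eigenvector of $Y$. If $\sigma N^{2-m/2}\to\infty$, then $\|\psi\|_1/\sqrt n\to0$ in probability. In particular $|\langle\psi,z\rangle|/\|z\|_2\to0$ in probability.
\end{prop}

\begin{proof}
Choose integers $\ell$ with $\ell/N\to0$ and $\sigma\ell^{2-m/2}\to\infty$. Let
\[
\chi(k)=\prod_{i=1}^m\sqrt{2/\ell}\,\sin(\pi k_i/\ell)\quad\text{for }k\in\{1,\dots,\ell-1\}^m,
\]
and let $\chi$ vanish elsewhere. Its translates $\chi_a$ have unit norm and satisfy $\sum_a\chi_a(u)^2=1$ at each vertex. On each edge, $\sum_a\chi_a(u)\chi_a(v)=\cos(\pi/\ell)$.

Let $\lambda$ be the top eigenvalue of $Y$, and let $\lambda_a$ be that of its restriction to the support of $\chi_a$. Almost surely $0<\lambda_a\le\lambda$. The numbers $\mu_a=\|\chi_a\psi\|_2^2$ sum to one, and
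\[
\sum_a\mu_a\lambda_a\ge\sum_a(\chi_a\psi)^*Y(\chi_a\psi)=\lambda\cos(\pi/\ell)\ge\lambda(1-5/\ell^2).
\]
Fix $K>1$, put $t=K/\ell^2$, and let $I=\{a:\lambda_a\ge(1-t)\lambda\}$. Then $\sum_{a\notin I}\mu_a\le5/K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:loc}
\|\psi\|_1\le\sum_a\sqrt{\mu_a}\le\sqrt{|I|}+\sqrt{5n/K}.
\end{equation}

The $\lambda_a$ have a common law. It has no atoms, because $\lambda_a$ is positive and homogeneous in entries that have a density. Choose $q$ with $\PP(\lambda_a\ge q)=1/K$. Disjoint boxes are independent and their number tends to infinity, so $\PP(\lambda<q)\to0$.

Dividing all entries in one box by $1-t$ changes their Gaussian law by relative entropy at most $Ct^2\ell^m/\sigma^2$, which tends to zero. By Pinsker's inequality, $\PP(\lambda_a\ge(1-t)q)\le1/K+o(1)$. Hence $\E|I|/n\le1/K+o(1)$, and \eqref{eq:loc} gives $\limsup\E\|\psi\|_1/\sqrt n\le4/\sqrt K$. Since $K$ is arbitrary, the proof is complete.
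\end{proof}

\end{document}
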